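# The Gradient Complexity of Private Non-Convex, Non-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sampled Gaussian Mechanism (SGM) is used mostly to train models whose losses are neither convex nor smooth. Its privacy cost is known precisely, but it has been unclear how much optimization that cost can buy on such losses.

We give a momentum method whose whole trajectory is at least as private as a composition of SGM steps. For any Lipschitz loss in dimension $d$, it finds an $(r,\beta)$-Goldstein stationary point in one pass with $\tilde O\big(\frac1{r\beta^3}+\frac{\sqrt d}{r\beta^2}\big)$ gradients. The first term is the non-private rate. The method improves the best one-pass sample complexity by a factor of $\sqrt d$. We also prove that the second term is necessary in high dimension, up to logarithms, for every algorithm with private iterates, whatever sampling or noise correlation it uses.

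## 1 Introduction and Definitions

Private training pays for privacy with data and with computation. Its standard tool is the Sampled Gaussian mechanism, on which Abadi et al. [ACG+16] built DP-SGD. Mironov, Talwar and Zhang [MTZ19] reduced SGM to a pair of one-dimensional distributions and showed how to compute its Rényi differential privacy (RDP) exactly. A second family of methods, beginning with DP-FTRL [KMS+21], correlates the noise across steps, for instance by tree aggregation [DNPR10, CSS11].

The utility of these methods is least understood in the setting where they are used. For losses that are merely Lipschitz, such as those of ReLU networks, the standard goal is Goldstein stationarity [Gol77, ZLJ+20]. Cutkosky, Mehta and Orabona [CMO23] obtained the non-private rate and showed that it is optimal for oracles of bounded variance. Private algorithms were given by Zhang, Tran and Cutkosky [ZTC24] and improved by Kornowski, Liu and Talwar [KLT25], the work closest to this one. Both rely on randomized smoothing, which costs powers of the dimension.

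Lower bounds on the number of gradients are recent. Menart and Nikolov [MN25] proved them for convex losses. Their strongest bound assumes that each minibatch is privatized separately, so it does not cover noise that is correlated across steps.

This paper avoids smoothing. Instead of averaging a sampled batch at one point, our algorithm moves through the batch while it reads it, at the privacy cost of one SGM step. The noise is large, but the updates preserve volume, which limits the total harm the noise can do. A matching lower bound follows by combining a chain of hidden directions with a tracing attack.

We use the following definitions. All norms are Euclidean.

**Definition 1 (Privacy and domination).** Two datasets are *adjacent* if one is obtained from the other by adding a record. A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on adjacent datasets satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. It is $(\alpha,\varepsilon)$-RDP if they satisfy $\mathrm D_\alpha(P\|Q)\le\varepsilon$. A pair $(P,Q)$ is *dominated* by $(P',Q')$ if a single randomized map sends $P'$ to $P$ and $Q'$ to $Q$. The *SGM pair* with sampling rate $q$ and noise $\sigma$ is
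$$\mu_0=\mathcal N(0,\sigma^2),\qquad \mu=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2).$$

**Definition 2 (Instance).** An $(L,\Delta)$-*instance* consists of an $L$-Lipschitz function $F\colon\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta$, a distribution $\mathcal P$ over records, and a measurable oracle $g$ such that
$$\|g(x;z)\|\le L\ \text{ for all }x,z,\qquad \mathbb E_{z\sim\mathcal P}\,g(x;z)=\nabla F(x)\ \text{ for almost all }x.$$
In the *population* problem, the dataset consists of $n$ independent draws from $\mathcal P$. In the *empirical* problem, $\mathcal P$ is uniform on a dataset of $n$ records. We treat $n$ as a public parameter.

The main example is $F=\mathbb E f(\cdot;z)$ and $g=\nabla f$, for arbitrary $L$-Lipschitz losses $f(\cdot;z)$.

**Definition 3 (Goldstein stationarity).** A point $x$ is $(r,\beta)$-*stationary* if some convex combination of gradients of $F$, taken within distance $r$ of $x$, has norm at most $\beta$.

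**Definition 4 (Private iterates).** Consider an algorithm that accesses the instance only by calling the oracle on records of the dataset. It has $(\varepsilon,\delta)$-*private iterates* if it releases a list that contains its answer and every point at which it called the oracle, and this release is $(\varepsilon,\delta)$-DP. Its memory, the oracle's responses and its choice of records may remain secret.

This class contains DP-SGD with any batch sampler, and also its correlated-noise variants. Throughout, we write
$$\kappa=\frac{\Delta}{r\beta},\qquad \Lambda=\frac L\beta,$$
and assume that both are at least 1. The notation $\tilde O$ hides factors polylogarithmic in $\kappa,\Lambda,d,n$ and $1/\delta$. Table 1 compares our results with earlier ones.

| Reference | Conditions | Bound |
|---|---|---|
| [CMO23] | population, no privacy | $\frac1{r\beta^3}$ records |
| [ZTC24] | population, one pass | $\frac d{r\beta^3}+\frac{d^{3/2}}{\varepsilon r\beta^2}$ records |
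| [KLT25] | population, one pass | $\frac{\sqrt d}{r\beta^3}+\frac d{\varepsilon r\beta^2}$ records |
| [KLT25] | empirical | $\frac{d^{3/4}}{\varepsilon r^{1/2}\beta^{3/2}}$ records |
| Theorem 10 | population, one pass | $\frac1{r\beta^3}+\frac{\sqrt d}{r\beta^2}+\frac{\sqrt d}{\varepsilon r^{1/2}\beta^{3/2}}$ records |
| Theorem 10 | empirical | $\frac{\sqrt d}{\varepsilon r^{1/2}\beta^{3/2}}$ records |
| Theorem 10 | either problem | $\frac1{r\beta^3}+\frac{\sqrt d}{r\beta^2}$ gradients suffice |
| Theorem 12 | population, private iterates, $d\gtrsim\beta^{-2}$, $\beta\le r\lesssim\beta^{-1}$ | $\frac{\sqrt d}{r\beta^2}$ gradients are necessary |

*Table 1. The cost of an $(r,\beta)$-stationary point for $L=\Delta=1$ and $\varepsilon\le1$, omitting logarithms. The algorithm of [ZTC24] uses function values only. The empirical bound of [KLT25] extends to the population problem with an additional $d/\beta^2$ records.*

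## 2 Reducing to the Sampled Gaussian Mechanism

We describe the algorithm and show that any accountant for the SGM pair applies to it.

The algorithm makes $N=KM$ steps, where $M=2^J$ and $J\ge1$. For $0\le j\le J$, a *block of level $j$* is an interval of steps of the form $\{i2^j+1,\dots,(i+1)2^j\}$. The $K$ blocks of level $J$ are called *rounds*. Each step lies in $m=J+1$ blocks. The two halves of a block are *siblings*.

**Definition 5 (Tree Momentum).** Let $B_1,\dots,B_N$ be multisets of records, and let $\eta,\tau,a>0$. Draw the following independently:

- a starting point $x_0\sim\mathcal N(0,a^2\mathbb I)$;
- a vector $\xi_I\sim\mathcal N(0,\tau^2\mathbb I)$ for each block $I$;
- exponential variables $s_1,\dots,s_N$ of mean 1.

Give each block the momentum $p_I=\xi_I$. For $t=1,\dots,N$, compute
$$v_t=\sum_{I\ni t}p_I,\qquad x_t=x_{t-1}+\eta s_tv_t,\qquad g_t=\sum_{z\in B_t}g(x_t;z),$$
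and replace $p_I$ by $p_I-g_t$ for every $I\ni t$. Release $x_0,\dots,x_N$. The answer is the point from which a uniformly random round started.

Only $m$ momenta are in use at any time, so a step takes $O(md)$ operations besides processing its batch. The blocks are those of tree aggregation. The use of several momenta appears in [LSZG19], Gaussian resampling of momenta in Hamiltonian Monte Carlo [DKPR87], and exponential step lengths in [ZC24].

We form the batches in one of two ways.

- **One pass**, for $n\ge2N$. Each record independently draws an index $t$ uniformly from $\{1,\dots,n\}$ and joins $B_t$ if $t\le N$. Put $\ell=1$ and $q=2M/n$.
- **With replacement.** Each record independently places a $\mathrm{Poisson}(1/n)$ number of copies in each batch. Only its first $\ell=\lceil 2M/n+\ln(50nK)\rceil$ copies in each round are kept. Put $q=\min(1,M/n)$.

We need three standard properties of domination. The first follows from joint convexity of hockey-stick divergences. The other two are the group privacy and composition theorems of [DRS22], restated by means of Blackwell's theorem.

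- **(D1)** If domination holds conditionally on a variable that has the same law in both experiments, then it holds unconditionally.
- **(D2)** If $(P_{i-1},P_i)$ is dominated by $(\mathcal N(0,1),\mathcal N(u,1))$ for $i=1,\dots,\ell$, then $(P_0,P_\ell)$ is dominated by $(\mathcal N(0,1),\mathcal N(\ell u,1))$.
- **(D3)** Suppose that, for every history, the conditional laws of each of $K$ successive outputs are dominated by $(\mu_0,\mu)$. Then their joint laws are dominated by $(\mu_0^{\otimes K},\mu^{\otimes K})$.

**Theorem 6.** *Let $(\mu_0,\mu)$ be the SGM pair with rate $q$ and noise $\sigma=\tau/(\ell LJ^{3/2})$. For either sampling scheme, the laws of $(x_0,\dots,x_N)$ on datasets $S$ and $S\cup\{z\}$ are dominated by $(\mu_0^{\otimes K},\mu^{\otimes K})$.*

*Proof.* By (D1) we may fix $x_0$, the $s_t$, and the placement of all records of $S$. No block meets two rounds, so a round depends on the earlier computation only through its starting point. Fix a round and its starting point.

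First compare two fixed sequences of batches that differ by one copy of $z$ at step $t$. Condition on the draws $\xi_I$ of the blocks that begin at or before $t$. They determine $x_t$ and $u=g(x_t;z)$.

The later steps of the round are partitioned by the right siblings of the blocks that contain $t$. There is at most one such sibling $I_j$ at each level $j<J$. A step in $I_j$ shares exactly $J-j$ blocks with $t$. As long as the iterates agree, the extra copy therefore adds $-(J-j)u$ to the velocity throughout $I_j$. Replacing $\xi_{I_j}$ by $\xi_{I_j}-(J-j)u$ has the same effect.

By induction on the steps, the run with the extra copy has the same iterates as the run without it in which these draws are shifted. The shift is fixed by the conditioning and affects only unconditioned draws. Its squared norm is at most
$$L^2\sum_{j<J}(J-j)^2\le L^2J^3.$$
Hence the two laws are dominated by $(\mathcal N(0,1),\mathcal N(LJ^{3/2}/\tau,1))$.

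Let $Q$ be the law of the round without $z$. Let $P$ be its law under any random placement of at most $\ell$ copies of $z$. By (D2) and (D1), the pair $(Q,P)$ is dominated by $(\mathcal N(0,\sigma^2),\mathcal N(1,\sigma^2))$.

Given the earlier iterates, $z$ takes part in the round with some probability $q'\le q$. With replacement, $q'=1-e^{-M/n}$. In one pass, either $z$ was already used, or its index is uniform over at least $n/2$ remaining values. (Conditional participation probabilities are used similarly in [FS25].)

The conditional laws of the round are thus $Q$ and $(1-q')Q+q'P$. To obtain them from $(\mu_0,\mu)$, replace the input by a fresh draw from $\mu_0$ with probability $1-q'/q$, and then apply the map that produces $(Q,P)$. Property (D3) completes the proof. ∎

Corollary 7 of [MTZ19] states that $\mathrm D_\alpha(\mu_0\|\mu)\le\mathrm D_\alpha(\mu\|\mu_0)$ for $\alpha\ge1$. Tree Momentum is therefore $(\alpha,K\,\mathrm D_\alpha(\mu\|\mu_0))$-RDP at every order, which is the guarantee of $K$ steps of DP-SGD.

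For asymptotic statements we use a cruder conversion. The Gaussian mechanism is $(\varepsilon_0,\delta_0)$-DP when $\varepsilon_0=\sqrt{2\ln(1.25/\delta_0)}/\sigma<1$. Sampling improves this to $(2q\varepsilon_0,q\delta_0)$. Take $\delta_0=\delta/(2K)$ and apply advanced composition [DR14]. For $\varepsilon\le1$ and $\delta\le1/2$, the iterates are then $(\varepsilon,\delta)$-DP whenever
$$\sigma\ge C\ln(2K/\delta)\max\{1,\;q\sqrt K/\varepsilon\},\tag{1}$$
where $C$ is an absolute constant.

## 3 Utility Analysis of Tree Momentum

Let $\beta_0=\beta/700$, and let $M$ be a power of two with $M\ge mL^2/\beta_0^2$. For the rest of this section set
$$P=\beta_0M,\qquad \tau=\frac P{\sqrt d},\qquad K=\Big\lceil\frac{600m^2\Delta}{r\beta_0}\Big\rceil,\qquad \eta=\frac\Delta{KP^2},\qquad a=\frac\Delta{L\sqrt d}.\tag{2}$$
Thus $P$ is the typical norm of a fresh momentum. We write $\bar p_I=\xi_I-\sum_{t\in I}g_t$ for the final momentum of block $I$.

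Lemmas 7–9 assume *ideal batches*. These are independent, and each contains a $\mathrm{Poisson}(1)$ number of independent draws from $\mathcal P$. Every $x_t$ has a density, because $v_t$ contains the fresh Gaussian $\xi_{\{t\}}$. Hence $F$ is almost surely differentiable at $x_t$. Given everything that precedes the use of $B_t$,
$$\mathbb Eg_t=\nabla F(x_t),\qquad \mathbb E\|g_t-\nabla F(x_t)\|^2\le L^2,\qquad \mathbb E\|g_t\|^2\le2L^2.\tag{3}$$

Section 3.1 bounds the net energy gained by all the momenta. This does not suffice, since the many short-lived momenta might pass their energy to the few long-lived ones. Section 3.2 rules that out. Section 3.3 deduces stationarity.

### 3.1 Conservation of Energy

**Lemma 7.** $\displaystyle\frac1{2\tau^2}\sum_I\mathbb E\big(\|\bar p_I\|^2-\|\xi_I\|^2\big)\le3Kd$.

*Proof.* If $\phi$ is Lipschitz and $s$ is exponential with mean 1, then
$$\mathbb E[\phi(s)-\phi(0)]=\int_0^\infty\phi'(u)e^{-u}\,du=\mathbb E\phi'(s).$$
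As in [ZC24], we apply this to $\phi(s)=F(x_{t-1}+\eta sv_t)$. Together with (3), it gives
$$\mathbb E[F(x_t)-F(x_{t-1})]=\eta\,\mathbb E\langle\nabla F(x_t),v_t\rangle=\eta\,\mathbb E\langle g_t,v_t\rangle.$$
Step $t$ changes $\frac12\sum_I\|p_I\|^2$ by $-\langle g_t,v_t\rangle+\frac m2\|g_t\|^2$. Also $\mathbb EF(x_0)-\inf F\le\Delta+La\sqrt d=2\Delta$. Summing over $t$,
$$\frac12\sum_I\mathbb E\big(\|\bar p_I\|^2-\|\xi_I\|^2\big)\le\frac{2\Delta}\eta+KMmL^2\le3KP^2.$$
The claim follows because $P^2=d\tau^2$. ∎

### 3.2 Conservation of Volume

The next argument is the change of variables behind Jarzynski's identity [Jar97]. Informally, cooling some momenta in order to heat others requires storing entropy in the position. The position has room for only $O(d\ln M)$ nats.

**Lemma 8.** *For every level $j$, a uniformly random block $I$ of level $j$ satisfies*
$$\mathbb E\|\bar p_I\|^2\le18P^2\qquad\text{and}\qquad \mathbb E\Big\|\sum_{t\in I}g_t\Big\|\le6P.$$

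*Proof.* We begin with a crude bound on the position. By (3),
$$(\mathbb E\|v_t\|^2)^{1/2}\le m(P+\sqrt2ML)\le2mML.$$
Since $\mathbb Es_t^2=2$ and $N\eta=\Delta/(\beta_0^2M)$, we obtain
$$(\mathbb E\|x_N\|^2)^{1/2}\le\frac\Delta L\Big(1+\frac{2\sqrt2\,mL^2}{\beta_0^2}\Big)\le4Ma\sqrt d.\tag{4}$$

Now condition on the batches and the $s_t$. Regard the position and the momenta of all blocks as a single state $Z=(x,(p_I)_I)$. Each step first translates $x$ by a function of the momenta, and then translates the momenta by a function of $x$. Both maps are bijections. By Fubini's theorem, both preserve Lebesgue measure, and this requires only that the oracle be measurable.

Let $\varphi_0$ be the density of the initial state $Z_0$, and let $Z_N$ be the final state. For every positive probability density $\varphi$, preservation of measure gives
$$\mathbb E\,\frac{\varphi(Z_N)}{\varphi_0(Z_0)}=\int\varphi=1.$$
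By Jensen's inequality, $\mathbb E\ln\varphi(Z_N)\le\mathbb E\ln\varphi_0(Z_0)$. This remains true when the conditioning is removed.

Choose $\varphi$ to be a centered product Gaussian. Give it variance $(4Ma)^2$ on the position, $2\tau^2$ on the momenta of level $j$, and $\tau^2$ on all other momenta. Let $N_j\ge K$ be the number of blocks of level $j$. After rearranging, the inequality reads
$$\sum_{I\text{ of level }j}\frac{\mathbb E\|\bar p_I\|^2}{4\tau^2}\le\sum_I\frac{\mathbb E(\|\bar p_I\|^2-\|\xi_I\|^2)}{2\tau^2}+\frac{N_jd\ln2}2+d\ln(4M)+\Big(\frac{\mathbb E\|x_N\|^2}{2(4Ma)^2}-\frac d2\Big).$$
The last term is nonpositive by (4), and $\ln(4M)\le K$ by (2). By Lemma 7, the right side is at most $(4+\frac12\ln2)N_jd$. This proves the first claim. The second follows from $\sum_{t\in I}g_t=\xi_I-\bar p_I$ and $1+\sqrt{18}<6$. ∎

### 3.3 Stationarity

As in [CMO23], we certify stationarity by averaging the gradients along a short piece of the trajectory.

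**Lemma 9.** *With ideal batches, the answer is $(r,\beta)$-stationary with probability at least $49/50$.*

*Proof.* Let $I$ be the random round that defines the answer. The differences $g_t-\nabla F(x_t)$ are martingale increments. By (3) and Lemma 8,
$$\mathbb E\Big\|\frac1M\sum_{t\in I}\nabla F(x_t)\Big\|\le\frac{6P}M+\frac L{\sqrt M}\le7\beta_0=\frac\beta{100}.$$

Next we bound the length of the round. Let $I_j(t)$ be the block of level $j$ that contains $t$, and let $I'_j(t)$ be its sibling. The steps of $I_j(t)$ that precede $t$ form a disjoint union of some of the blocks $I'_i(t)$ with $i<j$. Therefore
$$\|v_t\|\le\sum_{j=0}^J\|\xi_{I_j(t)}\|+J\sum_{i<J}\Big\|\sum_{t'\in I'_i(t)}g_{t'}\Big\|.$$
If $t$ is uniform, then $I'_i(t)$ is a uniform block of level $i$. Lemma 8 gives $\mathbb E\|v_t\|\le mP+6J^2P\le6m^2P$. Since $s_t$ is independent of $v_t$,
$$\mathbb E\sum_{t\in I}\|x_t-x_{t-1}\|\le6m^2\eta MP=\frac{6m^2\Delta}{K\beta_0}\le\frac r{100}.$$
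By Markov's inequality, with probability at least $49/50$ the round stays within distance $r$ of its starting point and its average gradient has norm at most $\beta$. ∎

We can now prove the upper bound.

**Theorem 10.** *Let $\varepsilon\le1$ and $\delta\le1/2$. With suitable parameters, Tree Momentum has $(\varepsilon,\delta)$-private iterates, makes at most*
$$N=\tilde O\big(\kappa\Lambda^2+\kappa\Lambda\sqrt d\big)$$
*oracle calls in expectation, and returns an $(r,\beta)$-stationary point with probability at least $9/10$, in each of the following cases.*

1. *The population problem, reading each record at most once. Here $\tilde O\big(\kappa\Lambda^2+\kappa\Lambda\sqrt d+\Lambda\sqrt{\kappa d}/\varepsilon\big)$ records suffice.*
2. *The empirical problem, sampling with replacement. Here $\tilde O\big(\Lambda\sqrt{\kappa d}/\varepsilon\big)$ records suffice.*

*Proof.* In both schemes a batch has expected size at most 1. We first transfer Lemma 9 to the actual batches.

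**Case I: One pass.** The numbers of records that draw each index are distributed as $n$ independent $\mathrm{Poisson}(1)$ variables conditioned to sum to $n$. Compare the law of the first $N$ counts with its unconditioned version. At a vector with sum $k$, their ratio is
$$\frac{\Pr[\mathrm{Poisson}(n-N)=n-k]}{\Pr[\mathrm{Poisson}(n)=n]}\le\frac{e\sqrt n}{\sqrt{2\pi(n-N)}}<2,$$
by Stirling's bounds and $N\le n/2$. Given the counts, the records are independent draws from $\mathcal P$. The failure probability is thus at most $2/50$.

**Case II: With replacement.** Without the cap $\ell$, the batches are ideal. A given record exceeds the cap in a given round with probability at most
$$\exp\big((e-1)M/n-\ell\big)\le\frac1{50nK}.$$
The failure probability is again at most $2/50$.

It remains to satisfy (1). Put $\Gamma=1+\ln(50nK)$. In both schemes, $\ell\le2M/n+\Gamma$ and $q\ell\le(2+\Gamma)M/n$. By (2) and Theorem 6, $\sigma=M/(700\,\ell\Lambda\sqrt d\,J^{3/2})$. Hence
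$$\frac1\sigma\le700\Lambda\sqrt d\,J^{3/2}\Big(\frac2n+\frac\Gamma M\Big),\qquad \frac q\sigma\le700\Lambda\sqrt d\,J^{3/2}\,\frac{2+\Gamma}n.$$
Choose $M=\tilde O(\Lambda^2+\Lambda\sqrt d)$ with a large enough logarithmic factor. Then $M\ge mL^2/\beta_0^2$ and $K=\tilde O(\kappa)$, and (1) holds once $n$ exceeds $\tilde O(\Lambda\sqrt{\kappa d}/\varepsilon)$. Case I additionally requires $n\ge2KM$. ∎

## 4 A Matching Lower Bound

We construct a function whose stationary points can be reached only by learning $K$ hidden directions in order. Such chains, and oracles that put their noise on the newest direction, come from [CDHS20, ACD+23]. Ours has an additional property: it reveals the next direction only near one specific point. Penalties on noisy points serve a related purpose in [MN25].

To pass each stage, the algorithm must then release an accurate estimate of a mean. A tracing attack in the style of [BUV14, DSS+15] bounds the number of records it must read to do so.

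In this section $K$, $M$ and $N$ are new parameters. The letters $c$ and $C$ denote small and large absolute constants.

### 4.1 The Hard Function

Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac18]$ and 0 on $[\frac14,\infty)$. Let $\theta>0$ be a small constant. Let $b$ be the convolution of
$$y\mapsto y-\min\{1,\,2(y-2\theta)_+\}$$
with a smooth even probability density supported on $[-\theta,\theta]$. Put $\psi(y)=\int_0^y(s-b(s))\,ds$.

Before convolution, the displayed function has slopes $\pm1$ and absolute value $\mathrm{dist}(y,\{0,4\theta,1\})$. It follows that $|b'|\le1$ and $0\le\psi'\le1$, and that:

- $\psi(y)=0$ and $b(y)=y$ for $y\le\theta$;
- $b(y)\le2\theta$ for $y\le\frac12$, and $b(y)=y-1$ for $y\ge\frac23$;
- $|b(y)|\ge\mathrm{dist}(y,\{0,1\})-5\theta$ for all $y$.

Given orthonormal vectors $u_1,\dots,u_K$, write
$$y_j=\langle u_j,x\rangle,\qquad w_k=u_1+\dots+u_k,\qquad G(x)=x-\sum_j\psi'(y_j)u_j.$$
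The map $G$ is 1-Lipschitz, and
$$\langle G,u_j\rangle=b(y_j),\qquad \|G\|^2=\|x\|^2+\sum_j\big(b(y_j)^2-y_j^2\big).\tag{5}$$
Let $R=C\sqrt K$. Let $h(x)$ equal $\|x\|^2/2$ for $\|x\|\le R$, and $R\|x\|-R^2/2$ otherwise. Define
$$Q_j=\|G\|^2+y_j^2+\sum_{i<j}(1-y_i)^2,$$
$$F(x)=h(x)-\chi\Big(\frac{\|x\|^2}{R^2}\Big)\sum_j\psi(y_j)-3\theta\sum_jy_j\,\chi(Q_j).\tag{6}$$
By (5), this is an explicit function $\Phi(\|x\|^2,y_1,\dots,y_K)$. Hence
$$\nabla F=a_0x+\sum_ja_ju_j,\qquad a_0=2\,\partial_0\Phi,\quad a_j=\partial_j\Phi.$$
Let $\Phi_k$ be the same formula with all sums restricted to $j\le k$.

**Lemma 11.** *For suitable absolute constants $\theta$ and $C$, the following hold.*

1. *$F(0)-\inf F=O(K)$, $\|\nabla F\|=O(\sqrt K)$, and $|a_j|=O(1)$ for $j\ge1$. The gradient is $H_0$-Lipschitz for an absolute constant $H_0$.*
2. *If $\|\nabla F(x)\|<\theta$, then $\|x\|<R$ and $y_K>\frac12$.*
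3. *Suppose that $\|x\|\ge R$, or that $\|x-w_k\|\ge\frac12$ and $y_j<\theta$ for all $j>k$. Then $\Phi$ and $\Phi_k$ have the same first partial derivatives at $x$.*

*Proof.* **Part 1.** If $Q_j<\frac14$, then $|y_j|<\frac12$ and $y_i>\frac12$ for all $i<j$. So at most one summand in the last term of (6) is active at any point.

Where it is active, $\|G\|<\frac12$, all $|y_i|\le\frac32$, and $\|\nabla Q_j\|\le2$. The last term of (6) thus has gradient of norm at most $C_0\theta$, where $C_0$ depends only on $\chi$. Its partial derivatives in the $y_i$ are bounded. Its Hessian is bounded as well, because
$$\nabla^2\|G\|^2=2(\nabla G)^2+2\sum_ib(y_i)b''(y_i)\,u_iu_i^{\mathsf T}.$$

The sum $\sum_j\psi(y_j)$ lies in $[0,\sqrt K\|x\|]$. Its gradient has norm at most $\sqrt K$, and its Hessian has norm at most 2. The cutoff vanishes for $\|x\|\ge R/2$, and its first two derivatives are $O(1/R)$ and $O(1/R^2)$. So the middle term of (6) is $O(K)$ and has bounded Hessian. Its gradient has norm at most $C_1\sqrt K$, where $C_1$ does not depend on $R$. Part 1 follows.

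**Part 2.** Take $R$ large enough that $R/3\ge(C_1+1)\sqrt K+1$. If $\|x\|\ge R/3$, then $\|G\|\ge1$, the last term of (6) vanishes, and $\|\nabla F\|\ge1$.

So $\|\nabla F(x)\|<\theta$ implies $\|x\|<R/3$. There the first two terms of (6) have gradient $G$, whence $\|G\|\le(C_0+1)\theta$. By (5), every $y_j$ is within $(C_0+6)\theta$ of 0 or 1.

Suppose that some $y_j$ is near 0, and take the first such $j$. For $i<j$ we have $(1-y_i)^2=b(y_i)^2$. Hence $Q_j\le2\|G\|^2+y_j^2$, which is below $\frac18$ for small $\theta$. Then
$$\langle\nabla F,u_j\rangle=b(y_j)-3\theta\le-\theta,$$
a contradiction. So every $y_j$ is near 1.

**Part 3.** For $\|x\|\ge R$, both formulas reduce to $h$. In the other case, $\psi(y_j)$ and $b(y_j)^2-y_j^2$ vanish near $x$ for all $j>k$. Moreover, $Q_j\ge(1-\theta)^2$ for $j>k+1$, and by (5),
$$Q_{k+1}\ge\|x\|^2-\sum_{i\le k}y_i^2+\sum_{i\le k}(1-y_i)^2=\|x-w_k\|^2\ge\tfrac14.$$
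Thus $\chi$ and $\chi'$ vanish at $Q_j$ for every $j>k$. ∎

### 4.2 Tracing

**Theorem 12.** *There are absolute constants $c,C>0$ such that the following holds. Suppose that*
$$C\le\kappa\le\Lambda^2,\qquad d\ge C\Lambda^2\ln(nd),\qquad \delta\le\frac1{100n},\qquad N\le c\,\kappa\Lambda\sqrt{\frac d{\ln(nd)}},$$
*where $n\ge2$. Consider an algorithm for the population problem with $(1,\delta)$-private iterates that releases at most $N$ points. On some $(L,\Delta)$-instance, the probability that it makes at most $N$ oracle calls and returns an $(r,\beta)$-stationary point is less than $1/2$. The objective of this instance has a $(\beta/r)$-Lipschitz gradient.*

*Proof.* Put $\lambda=c_1\Lambda$ and $K=\lfloor c_1^2\kappa\rfloor$ for a small constant $c_1$. Put $M=\lfloor c_2\lambda\sqrt{d/\ln(nd)}\rfloor$ for a small constant $c_2$. By the choice of $c$ and $C$ we may assume
$$10\le K\le\lambda^2\le M\le d/2,\qquad N\le KM/2.$$

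**The instance.** For $k=1,\dots,K$, let $\Pi_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_{k-1}$. Draw $\tilde u_k\sim\mathcal N(0,\Pi_k/d)$ and set $u_k=\tilde u_k/\|\tilde u_k\|$.

A record is a tuple $z=(\zeta_1,\dots,\zeta_K)$ of independent vectors $\zeta_k\sim\mathcal N(0,\lambda^2\Pi_k/d)$. Let $j=j(x)$ be the largest positive index with $a_j\ne0$, and define
$$g(x;z)=\nabla F(x)+\frac{a_j}{\|\tilde u_j\|}\,\zeta_j\,\mathbf 1\{\|\zeta_j\|\le2\lambda\}.\tag{7}$$
If there is no such index, set $g=\nabla F$. This oracle is unbiased by symmetry. Call the instance *valid* if all $\|\tilde u_k\|\ge\frac12$. For a valid instance, $\|g\|=O(\lambda)$.

Let $r_0=\theta/(3H_0)$. Rescale $F$ to
$$\hat F(x)=\frac{3\beta r}{\theta r_0}F\Big(\frac{r_0x}r\Big),$$
and rescale the oracle accordingly. For small $c_1$, a valid instance becomes an $(L,\Delta)$-instance whose gradient is $(\beta/r)$-Lipschitz. An $(r,\beta)$-stationary point of $\hat F$ satisfies $\|\nabla\hat F\|\le2\beta$. In the original scale, which we use from now on, success therefore requires an answer with $\|\nabla F\|<\theta$.

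**An idealized run.** Run the algorithm for at most $N$ calls against the following oracle, treating its answer as one further query. The oracle keeps a counter $k$, initially 1.

1. If the query satisfies $\|x-w_k\|<\frac12$ and $k<K$, increment $k$. We say that the query *closes* the old stage.
2. Respond according to (7), with $\Phi_k$ in place of $\Phi$ and without the indicator.

A query issued while the counter equals $k$ depends only on the algorithm's coins and on variables with indices at most $k$. Given these, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. If $\|x\|<R$, then $y_j\ge\theta$ with probability at most $\exp(-\theta^2d/(4R^2))$.

A union bound, together with Gaussian norm concentration, shows that the following all hold with probability at least $0.99$:

- the instance is valid;
- no noise vector in the dataset has norm above $2\lambda$;
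- every query with $\|x\|<R$ that is issued at counter $k$ has $y_j<\theta$ for all $j>k$.

On this event, the real and idealized runs coincide by Lemma 11(3). For a query that closes stage $k$, note that $\|x-w_{k+1}\|>\frac12$. By Lemma 11(2), a successful answer is issued at counter $K$, so stages $1,\dots,K-1$ have been closed.

Call stage $k$ *short* if it is closed after at most $M$ responses computed from $\Phi_k$. Since $N\le KM/2$, success requires at least $K/2-1$ short stages.

**One stage.** Consider stage $k$ of the idealized run, up to its $M$th response. Condition on the algorithm's coins and on all variables with indices below $k$.

Let $M'=\min(M,n)$. Draw $M'$ independent copies $\zeta^{(1)},\dots,\zeta^{(M')}$ of $\zeta_k$ in advance. Assign them to records in the order of their first use in this stage, and assign any left over to unused records. This does not change the joint law. Define
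$$\omega_i=\tilde u_k+\zeta^{(i)},\qquad \omega=\sum_i\omega_i,\qquad W=\lambda^2\tilde u_k-\sum_i\zeta^{(i)}.$$
The Gaussian vector $W$ is uncorrelated with every $\omega_i$, and hence independent of all of them. It has covariance $\sigma_W^2\Pi_k$, where $\sigma_W^2=\lambda^2(\lambda^2+M')/d$. Also,
$$\tilde u_k=\frac{W+\omega}{\lambda^2+M'}.$$

If $a_k\ne0$, the vector $u_k$ enters a response only through the combination $a_k\omega_i/\|\tilde u_k\|$ and through the scalar coefficients. If $a_k=0$, it enters only through the coefficients. Each response, and each decision to close the stage, is therefore determined by the $\omega_i$, the norm $\|\tilde u_k\|$, and the number $\langle W,x\rangle$.

Let $W^\perp$ be the component of $W$ orthogonal to $\omega$. Reveal the $\omega_i$, the number $\langle W,\omega\rangle$, and $\|W^\perp\|$. These determine $\|\tilde u_k\|$ and leave the direction of $W^\perp$ uniform. From then on, each query reveals one linear measurement of $W^\perp$. By rotation invariance, its coordinates along adaptively chosen orthonormal directions have the same law as along fixed ones.

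Let $V$ be the span of $\omega$ and of the vectors $\Pi_kx$ for the first $M+1$ queries of the stage. We count both the query that opened the stage and the one that closes it, and take fewer queries if the stage ends earlier. Let $W_V$ be the projection of $W$ onto $V$. Then
$$\mathbb E\|W_V\|^2\le(M+2)\sigma_W^2\le\frac{6\lambda^2M^2}d=O(c_2^2\lambda^4).$$
Call the stage *bad* if it is reached and $\|W_V\|>\lambda^2/16$. For small $c_2$, this has probability at most $1/100$. By Markov's inequality, with probability at least $0.9$ there are at most $K/10$ bad stages. Since $K/2-1>K/10$, a successful run then has a short stage $k$ that is not bad.

Let $x$ be the query that closes this stage, and put $v=\Pi_kx\in V$. Then $\|v-u_k\|<\frac12$, so $\|v\|\le2$ and $\langle v,\tilde u_k\rangle\ge\frac14$. Consequently
$$\sum_{i\le M'}\langle v,\zeta^{(i)}\rangle=\lambda^2\langle v,\tilde u_k\rangle-\langle v,W\rangle\ge\frac{\lambda^2}8.$$
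So there are a record $z$ in the dataset, a released point $x$ and an index $k$ such that
$$\|\Pi_kx\|\le2\qquad\text{and}\qquad\langle x,\zeta_k\rangle\ge\frac{\lambda^2}{8M}.\tag{8}$$

**Privacy.** Fix a valid instance and a position in the dataset. If the record $z$ in that position is removed, the released list is independent of $z$. A Gaussian tail bound then shows that (8) holds for some $x$ and $k$ with probability at most $NK\exp(-\lambda^2d/(512M^2))$.

Now apply differential privacy and sum over the $n$ positions. In the real run, (8) occurs with probability at most
$$n\Big(eNK\exp\Big(-\frac{\lambda^2d}{512M^2}\Big)+\delta\Big)\le0.02,$$
provided that $c_2$ is small. Here we used $NK\le d^3$.

Altogether, the instance is valid and the algorithm succeeds with probability at most $0.01+0.1+0.02$. The instance is valid with probability at least $0.99$. Hence some valid instance has success probability below $1/2$. ∎

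## 5 Discussion

In the range of Theorem 12, and given enough records, the gradient complexity of the population problem with private iterates is
$$\frac{\Delta L\sqrt d}{r\beta^2}$$
up to logarithmic factors. A one-pass algorithm needs a new record for each call. For $\kappa^{-1/2}\le\varepsilon\le1$, the same expression is therefore also the one-pass sample complexity. When $d\le\Lambda^2$, Theorem 10 instead matches the non-private gradient count of [CMO23] up to logarithms.

The lower bound also says something about DP-SGD itself. Suppose that $\nabla F$ is $H$-Lipschitz and that we seek a point with $\|\nabla F\|\le\beta$. Put $r=\beta/H$, so that $\kappa=H\Delta/\beta^2$. The standard analysis of non-convex SGD [GL13] needs $O(\kappa)$ steps whose gradient noise has variance $O(\beta^2)$. SGM provides this with batches of size $\tilde O(\Lambda^2+\Lambda\sqrt d)$. Our hard objective is $H$-smooth, so in the range of Theorem 12 no choice of sampling, momentum or correlated noise beats DP-SGD by more than logarithmic factors. Tree Momentum attains the same count, under the same accountant, without smoothness.

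The results have three limitations.

1. Theorem 12 does not cover algorithms that protect only their final answer.
2. It is stated for the oracles of Definition 2, as is usual in stochastic non-convex lower bounds. The individual fields $g(\cdot;z)$ in (7) need not be continuous or be gradients. When every individual loss is smooth, variance reduction gives faster rates [ABG+23].
3. We have not shown that the term $\Lambda\sqrt{\kappa d}/\varepsilon$ in the sample complexity is necessary, and we have not optimized constants or logarithms.

## References

[ABG+23] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

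[ACG+16] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS 2016.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[CMO23] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.

[CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[DKPR87] S. Duane, A. Kennedy, B. Pendleton, D. Roweth. Hybrid Monte Carlo. Physics Letters B, 1987.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

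[DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. Journal of the Royal Statistical Society B, 2022.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[FS25] V. Feldman, M. Shenfeld. Privacy amplification by random allocation. 2025.

[GL13] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[Gol77] A. Goldstein. Optimization of Lipschitz continuous functions. Mathematical Programming, 1977.

[Jar97] C. Jarzynski. Nonequilibrium equality for free energy differences. Physical Review Letters, 1997.

[KLT25] G. Kornowski, D. Liu, K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. ICML 2025.

[KMS+21] P. Kairouz, H. B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.

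[LSZG19] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR 2019.

[MN25] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

[MTZ19] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the Sampled Gaussian Mechanism. arXiv:1908.10530.

[ZC24] Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML 2024.

[ZLJ+20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML 2020.

[ZTC24] Q. Zhang, H. Tran, A. Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. ICLR 2024.
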